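# A Second-Order Moreau Gap for Multi-Objective Bilevel Optimization with a Nonconvex Lower-Level Objective

Claude

*Autonomous unpublished manuscript*

## Abstract

Moreau envelope methods handle a nonconvex lower level by penalizing a gap function. This gap vanishes at all lower-level stationary points, including saddle points and local maxima. We construct a smooth gap that also detects negative curvature and is computable from gradients alone. The construction replaces the proximal point by a Gaussian distribution whose covariance is regularized by matrix entropy. The resulting subproblem is convex for every lower-level objective with a Lipschitz gradient and Hessian. With this gap, we find an $\epsilon$-Pareto stationary point whose follower satisfies $\|\nabla_yg\|\le\delta_1$ and $\nabla^2_{yy}g\succeq-\delta_2I$, using $\widetilde O(\delta_1^{-2}\epsilon^{-2}+\delta_2^{-5}\epsilon^{-4})$ first-order oracle calls. The bound is polylogarithmic in the dimension. It needs no convexity, Polyak–Łojasiewicz (PL) condition, constraint qualification or assumption on the trajectory. We also give a stochastic version and relate the limit points to exact Pareto stationarity.

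## 1. Introduction

In multi-objective bilevel learning, a leader balances $m$ criteria that depend on a model trained by a follower:

$$\min_{x\in\mathbb R^{d_x},\,y\in\mathbb R^{d}}\ [f_i(x,y)]_{i=1}^m\quad\text{s.t.}\quad y\in\arg\min_\theta g(x,\theta).$$

When $g(x,\cdot)$ is nonconvex, the constraint is intractable and must be relaxed. Jiang and Huang (2026) relax it to $\nabla_yg=0$, which they enforce through the Moreau gap. Their MOMEHA algorithm is Hessian-free and has dimension-free rates, provided that the penalty values stay bounded along its trajectory. They point out that the gap also vanishes at saddle points and local maxima, and they exclude these by assuming a PL condition.

Without that condition, the leader can profit from steering the follower to a local maximum. Proposition 1 gives a problem where the follower has strictly negative curvature at *every* point accepted by their criterion. Adding a saddle-escaping step therefore cannot produce an accepted point with nonnegative curvature. The curvature condition has to enter the leader's problem as a constraint.

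That constraint involves $\lambda_{\min}(\nabla^2_{yy}g)$. Under the usual Lipschitz Hessian assumption this function is merely Lipschitz, and its gradient, where it exists, involves third derivatives. Standard randomized smoothing costs a power of the dimension. We show that these obstacles can be removed together. Our contributions are as follows.

1) We introduce the *Gaussian envelope*, a smooth $\delta$-approximation of $\lambda_{\min}(\nabla^2_{yy}g)$ defined by a convex subproblem. Its smoothness constant is optimal up to a factor $O(1+\log d)$.

2) We evaluate this envelope and its gradient with a number of gradient calls that is polylogarithmic in $d$ and independent of $d_x$.

3) We obtain a Second-Order Gap Algorithm (SOGA), which returns an approximately Pareto stationary leader together with an approximately second-order stationary follower.

4) We show that our stationarity measure is a necessary optimality condition without any constraint qualification. For generic smooth $g$, its limit points are exactly Pareto stationary.

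| Method | Lower level | Follower guarantee | Exact oracle | Stochastic oracle |
|---|---|---|---|---|
| WC-penalty (uses Hessians) | convex | first order | $O(\epsilon^{-4})$ | $O(\epsilon^{-9})$ |
| (MB-)MOMEHA | nonconvex | first order | $O(\epsilon^{-4})$ | $O(\epsilon^{-10})$ |
| **SOGA** | nonconvex | **second order** | $\widetilde O(\delta_2^{-5}\epsilon^{-4})$ | $\widetilde O(\epsilon^{-10}+\delta_2^{-7}\epsilon^{-4})$ |

*Table 1: Oracle complexity for $\delta_1=\epsilon$. The first two rows are from Table 2 of Jiang and Huang (2026). Each method uses its own stationarity measure. SOGA assumes a Lipschitz Hessian and, in the last column, smooth sample functions and bounded noise.*

## 2. Related Works

### 2.1 Bilevel Optimization

The Moreau gap is due to Gao et al. (2023) and Liu et al. (2024). Jiang and Huang (2026) combine it with the smooth Tchebycheff scalarization of Lin et al. (2024), and we follow their framework. Zhang et al. (2026a) and Cao et al. (2025) also impose first-order conditions on the follower. Bolte et al. (2025) study nonconvex followers whose critical points are all nondegenerate. Bi et al. (2026) obtain second-order stationarity for the *leader* when the follower is strongly convex.

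Closest in aim is Zhang et al. (2026b), who argue that a nonconvex follower should be second-order stationary. That modeling proposal is not ours. Our contribution is a smooth gap for it, with a nearly dimension-free complexity bound. The stationarity measures differ, so we do not compare rates.

Starting a penalty method near feasibility is a standard device (Grapiglia and Yuan, 2021). Our limit arguments follow the theory of sequential optimality conditions (Andreani et al., 2020; Bai et al., 2026).

### 2.2 Smoothing and Sampling

Nesterov (2007) smooths extreme eigenvalues by matrix entropy. Applied to a Lipschitz Hessian, this still leaves a nonsmooth function of $(x,y)$. Isotropic Gaussian smoothing (Nesterov and Spokoiny, 2017) loses the square root of the dimension. Kornowski and Shamir (2022) show that this loss is essentially unavoidable for efficient black-box smoothing of Lipschitz functions. We avoid it by using the Hessian structure and optimizing the covariance.

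Optimization over Gaussians is familiar from variational inference (Lambert et al., 2022), where the regularizer is a log-determinant. Our estimator borrows matrix-exponential sampling (Carmon et al., 2019), multilevel Monte Carlo (Giles, 2008) and multilevel Picard iteration (Hutzenthaler et al., 2022).

## 3. Preliminaries

### 3.1 Problem Setup

Write $z=(x,y)$ and $H(z)=\nabla^2_{yy}g(z)$. For $\xi\in\mathbb R^d$, write $z+\xi=(x,y+\xi)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. The gradient and Hessian of $g$ have Lipschitz constants $L>0$ and $\rho>0$.

Fix a margin $\nu\ge0$ and define

$$\mathcal S(\delta_1,\delta_2)=\{z:\ \|\nabla_yg(z)\|\le\delta_1,\ \ H(z)\succeq(\nu-\delta_2)I\},\qquad \mathcal S=\mathcal S(0,0).$$

We minimize $[f_i]_{i=1}^m$ over $\mathcal S$. In the main case $\nu=0$, this set contains every pair whose follower is a local minimizer. For $\nu>0$, all its followers are strict local minimizers.

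An oracle call returns $f_i(z)$ and $\nabla f_i(z)$ for all $i$, together with $\nabla g(z)$. In the stochastic setting it returns these quantities for sample functions $f_i(\cdot;s)$ and $g(\cdot;s)$.

### 3.2 Related Concepts

The Moreau gap is

$$q(z)=g(z)-\min_\theta\Big\{g(x,\theta)+\frac1{2\gamma}\|\theta-y\|^2\Big\}.$$

Denote the minimizer by $\theta(z)$. Unless stated otherwise, $\gamma=1/(4L)$. Then $\nabla q$ is $3L$-Lipschitz (Appendix A), and

$$\frac{\|\nabla_yg(z)\|^2}{10L}\le q(z)\le\frac{\|\nabla_yg(z)\|^2}{6L},\qquad \nabla q(z)=\nabla g(z)-\nabla g(x,\theta(z)).\tag{1}$$

Let $w$ lie in the simplex $\Delta_{m-1}$, with $\underline w=\min_iw_i>0$. For $\mu>0$ and reference values $\bar f_i$, the smooth Tchebycheff objective is

$$F=\frac1\mu\log\sum_i\exp\big(\mu w_i(f_i-\bar f_i)\big).$$

Its gradient is $\sum_iw_i\pi_i\nabla f_i$, where $\pi$ is the softmax vector.

Jiang and Huang call a point $z\in\{q\le\varepsilon_c\}$ *$\varepsilon_c$-$\varepsilon_s$ Pareto stationary* if $\|\sum_i\lambda_i\nabla f_i(z)+n\|\le\varepsilon_s$ for some $\lambda\in\Delta_{m-1}$ and some limiting normal $n$ to $\{q\le\varepsilon_c\}$ at $z$.

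**Proposition 1 (The first-order criterion can force negative curvature).** *Let $g(x,y)=\frac12(y-x)^2+2\cos y$ and $f_{1,2}(x,y)=\sqrt{1+(y\pm1/4)^2}$. For all $\gamma\in(0,1/2)$, $\varepsilon_c\ge0$ and $\varepsilon_s\le1/20$, every $\varepsilon_c$-$\varepsilon_s$ Pareto stationary point has $H(z)<-3/4$.*

## 4. Our Methods

### 4.1 The Gaussian Envelope

If the proximal subproblem is convex, every stationary $y$ solves it, so the Moreau gap cannot see curvature. We therefore let the follower deviate to a distribution around $y$.

For $0<\delta\le L$, set

$$\tau=\frac{\delta}{1+\log d},\qquad r=\frac{\tau}{4\rho}.$$

Let $\omega\sim N(0,I_d)$ and $\mathcal D=\{Z\succeq0:\operatorname{tr}Z=1\}$. Define

$$\Gamma(z,Z)=\frac2{r^2}\,\mathbb E\big[g(z+rZ^{1/2}\omega)-g(z)\big],$$

$$\kappa(z)=\rho r+\min_{Z\in\mathcal D}\Big\{\Gamma(z,Z)+\tau\big(\operatorname{tr}(Z\log Z)+\log d\big)\Big\}.\tag{2}$$

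We call $\kappa$ the *Gaussian envelope*. The quadratic part of $g$ contributes the linear term $\langle Z,H(z)\rangle$ to $\Gamma$. The remainder can be nonconvex, but its nonconvexity is controlled by the distance $\|Z^{1/2}-Z'^{1/2}\|_F$. Matrix entropy is strongly convex in this same distance, and its range is only $\log d$.

Given tolerances $\delta_1,\delta_2$, take $\delta=\delta_2/2$. The *second-order Moreau gap* is

$$Q(z)=\frac{10L}{\delta_1^2}\,q(z)+\frac{(\nu-\kappa(z))_+^2}{\delta^2}.$$

### 4.2 Evaluating the Envelope

For symmetric $A$, put $\mathcal U(A)=e^{-A/(2\tau)}$ and $\mathcal R(A)=\mathcal U(A)/\|\mathcal U(A)\|_F$. We will show that the minimizer in (2) is $\mathcal R(A_*)^2$, where

$$A_*=\mathbb E\,H\big(z+r\mathcal R(A_*)\omega\big).\tag{3}$$

Algorithm 1 solves (3) by sampling and halves the error at each level. Given an accuracy $\eta\in(0,1]$, a failure probability $\zeta\in(0,1)$ and a large absolute constant $C_0$, set

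$$p=\Big\lceil C_0\log\frac{2d}{\eta\zeta}\Big\rceil,\quad J=\Big\lceil\log_2\frac{C_0}\eta\Big\rceil,\quad\Lambda=p^6,\quad n_0=\lceil L/\tau\rceil.$$

A *draw* consists of a standard Gaussian matrix $\Omega\in\mathbb R^{d\times2}$, a uniform $t\in[0,1]$ and a data sample $s$, all independent. For $\Xi=(\xi,\xi')\in\mathbb R^{d\times2}$, define

$$\begin{aligned}
\Psi_1(\Xi)&=H(z+r\xi)-H(z),\qquad\qquad \Psi_2(\Xi)=\|\xi\|^2,\\
\Psi_3(\Xi)&=D(z,\xi):=r^{-2}\big[\nabla g(z+r\xi)+\nabla g(z-r\xi)-2\nabla g(z)\big],\\
\Psi_4(\Xi)&=\xi^\top\big[H(z+r\sqrt t\,\xi')-H(z+r\xi')\big]\xi.
\end{aligned}$$

In the stochastic setting these statistics use $g(\cdot;s)$. For matrices $B_0,\dots,B_l$, with $B_{-1}=0$, the multilevel mean is

$$\mathrm{ML}_l[\Psi;B]=\sum_{j=0}^l\frac1{\Lambda4^{l-j}}\sum_{i=1}^{\Lambda4^{l-j}}\big[\Psi(B_j\Omega_{ji})-\Psi(B_{j-1}\Omega_{ji})\big].$$

Each bracket uses one fresh draw for both of its terms. We set $\mathrm{ML}_{-1}=0$.

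**Algorithm 1 (Envelope evaluation).** For $l=0,\dots,J$:

1. Let $\widehat H_l=H(z)$. In the stochastic setting, use the mean of $\Lambda4^ln_0^2$ sampled Hessians at $z$.
2. Set $A_l=\widehat H_l+\mathrm{ML}_{l-1}[\Psi_1;R]$ and $U_l=\mathcal U(A_l)$.
3. Set $N_l=\mathrm{ML}_l[\Psi_2;U]$ and $R_l=U_l/\sqrt{N_l}$. Abort if $N_l\le0$.

**Output:** $\widehat{\nabla\kappa}=\mathrm{ML}_J[\Psi_3;R]$ and $\widehat\kappa=\rho r+\mathrm{ML}_J[\Psi_4;R]-\tau\log(N_J/d)$.

No $d\times d$ matrix is formed. Each $A_l$ is stored as a list of points, samples and weights, and all matrix–vector products are computed from gradient differences (Lemma 11).

### 4.3 Our SOGA Algorithm

Let $z_0\in\mathcal S(\delta_1/4,\delta_2/4)$, and let $\Delta_F>0$ bound $F(z_0)-\inf F$. Put $c=2\Delta_F$. We descend on $P=F+cQ=P_1+P_2$, where

$$P_1=F+\frac{10cL}{\delta_1^2}q,\qquad P_2=\frac c{\delta^2}(\nu-\kappa)_+^2.$$

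With $L_F$ the Lipschitz constant of $\nabla F$, set

$$L_1=L_F+\frac{30cL^2}{\delta_1^2},\quad L_2=\frac{22c\rho^2}{\delta\tau},\quad\epsilon_0=\frac{\underline w\epsilon}{15},\quad\eta=\min\Big\{1,\frac{\epsilon_0\delta}{6c\rho}\Big\}.$$

**Algorithm 2 (SOGA).** For $k=0,1,\dots$:

1. If $k=0$ or $\|z_k-z_{\rm ref}\|>\epsilon_0/L_2$, set $z_{\rm ref}=z_k$, run Algorithm 1 there, and store $v^{(2)}=-2c\delta^{-2}(\nu-\widehat\kappa)_+\widehat{\nabla\kappa}$.
2. Compute $v^{(1)}$ within $\epsilon_0$ of $\nabla P_1(z_k)$ as in Appendix C. Set $v_k=v^{(1)}+v^{(2)}$.
3. If $\|v_k\|\le12\epsilon_0$, return $\widehat z=z_k$. Otherwise set $z_{k+1}=z_k-v_k/(L_1+L_2)$.

For overall failure probability $\zeta$, each estimate is run with failure probability $\zeta/(2T)$, where $T=1+c(L_1+L_2)/(36\epsilon_0^2)$.

## 5. Theoretical Analysis

**Assumption 1 (Upper level).** Each $f_i$ is bounded below, satisfies $\|\nabla f_i\|\le G$, and has an $L_f$-Lipschitz gradient. Thus we may take $L_F=L_f+\mu G^2$.

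**Assumption 2 (Lower level).** The gradient of $g$ is $L$-Lipschitz and its Hessian is $\rho$-Lipschitz.

**Assumption 3 (Stochastic oracle).** The oracle outputs are unbiased, with errors of norm at most $\sigma$. Each $g(\cdot;s)$ satisfies Assumption 2, and a sample may be queried at several points.

The notation $\widetilde O$ hides powers of logarithms of $d$, $1/\zeta$, the tolerances and the problem constants. No bound depends on $d_x$.

### 5.1 Properties of the Envelope

**Theorem 2 (Smoothing the smallest Hessian eigenvalue).** *Under Assumption 2, the following hold at every $z$.*

*(i) The subproblem in (2) is convex and has a unique minimizer.*

*(ii) $\lambda_{\min}(H(z))\le\kappa(z)\le\lambda_{\min}(H(z))+\delta$.*

*(iii) The function $\kappa$ is differentiable, $\|\nabla\kappa\|\le\rho$, and $\nabla\kappa$ is $10\rho^2(1+\log d)/\delta$-Lipschitz.*

*(iv) With probability at least $1-\zeta$, Algorithm 1 returns estimates with*

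$$|\widehat\kappa-\kappa(z)|\le\eta\tau,\qquad\|\widehat{\nabla\kappa}-\nabla\kappa(z)\|\le\eta\rho.$$

*It uses $\widetilde O\big((L/\delta)\eta^{-2}\big)$ exact gradients of $g$, or $\widetilde O\big((L/\delta)^3\eta^{-2}\big)$ sampled gradients under Assumption 3.*

**Remark.** The order $\rho^2/\delta$ in (iii) is necessary. Take $d=1$, $g''(y)=\min\{\rho|y|,L\}$ and $\delta\le L/2$. Any function satisfying (ii) has second difference at least $2\delta$ on the points $0,\pm2\delta/\rho$. Its gradient therefore has Lipschitz constant at least $\rho^2/(2\delta)$.

### 5.2 Stationarity Measure

By (1) and Theorem 2, the gap $Q$ is nonnegative and continuously differentiable, and

$$Q=0\text{ on }\mathcal S,\qquad Q\le\tfrac12\text{ on }\mathcal S(\delta_1/4,\delta_2/4),\qquad\{Q\le1\}\subseteq\mathcal S(\delta_1,\delta_2).\tag{4}$$

**Definition 3.** A point $z$ is *$(\delta_1,\delta_2,\epsilon)$-Pareto stationary* if $Q(z)\le1$ and, for some $\lambda\in\Delta_{m-1}$ and $\beta\ge0$,

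$$\Big\|\sum_i\lambda_i\nabla f_i(z)+\beta\nabla Q(z)\Big\|\le\epsilon.$$

The vector $\beta\nabla Q(z)$ is a regular normal to $\{Q\le Q(z)\}$. Definition 3 thus implies the criterion of Jiang and Huang with $Q$ in place of $q$. The relaxed feasible set now lies between $\mathcal S$ and $\mathcal S(\delta_1,\delta_2)$.

### 5.3 Convergence Results

Let $\epsilon,\delta_1,\delta_2\in(0,1]$ with $\delta_2\le L$, and let $z_0\in\mathcal S(\delta_1/4,\delta_2/4)$.

**Theorem 4 (Exact oracle).** *Under Assumptions 1 and 2, with probability at least $1-\zeta$, SOGA returns a $(\delta_1,\delta_2,\epsilon)$-Pareto stationary point $\widehat z$. In particular,*

$$\|\nabla_yg(\widehat z)\|\le\delta_1,\qquad\nabla^2_{yy}g(\widehat z)\succeq(\nu-\delta_2)I.$$

*The number of oracle calls is*

$$\widetilde O\bigg(\frac{\Delta_FL_F}{\underline w^2\epsilon^2}+\Big(\frac{\Delta_FL}{\underline w\,\delta_1\epsilon}\Big)^2+\frac L{\delta_2}\Big(1+\frac{\Delta_F\rho}{\underline w\,\delta_2\epsilon}\Big)^4\bigg).$$

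**Theorem 5 (Stochastic oracle).** *Under Assumptions 1–3, the same guarantee holds with $\widetilde O\big((\delta_1^{-6}+\delta_2^{-7})\epsilon^{-4}\big)$ oracle calls, for fixed $\Delta_F$ and fixed problem constants.*

At the customary tolerances $\delta_1=\epsilon$ and $\delta_2=\sqrt\epsilon$, the two bounds are $\widetilde O(\epsilon^{-13/2})$ and $\widetilde O(\epsilon^{-10})$.

**Remark (Initialization).** For $\nu=0$, finding $z_0$ is a single-level task. Fix any $x_0$ for which $g(x_0,\cdot)$ is bounded below. The methods of Allen-Zhu and Li (2018) find a suitable $y_0$ with $\widetilde O(\delta_1^{-2}+\delta_2^{-7/2})$ exact gradients or $\widetilde O(\delta_1^{-4}+\delta_1^{-2}\delta_2^{-3}+\delta_2^{-5})$ sampled gradients. These costs are dominated by the bounds above. The gap $\Delta_F$ is measured at $z_0$. It can be chosen independently of the tolerances when, for example, the $f_i$ are bounded.

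### 5.4 Stationarity for the Exact Problem

We now relate Definition 3 to conditions that do not involve the envelope. Put

$$\ell_{u,W}(z)=\langle u,\nabla_yg(z)\rangle-\langle W,H(z)-\nu I\rangle.$$

A *multiplier* at $\bar z\in\mathcal S$ is a pair $(u,W)$ with $W\succeq0$ and $\langle W,H(\bar z)-\nu I\rangle=0$. For $g\in C^3$, call $\bar z$ *regular* if the only multiplier with $\nabla\ell_{u,W}(\bar z)=0$ is zero. This is the dual form of Robinson's condition, and it allows $H(\bar z)$ to be singular.

**Theorem 6.** *Suppose Assumptions 1 and 2 hold.*

*(i) Every local weak Pareto optimum over $\mathcal S$ is a limit of $(\delta_1,\delta_2,\epsilon)$-Pareto stationary points whose tolerances tend to zero.*

*(ii) Every such limit $\bar z$ lies in $\mathcal S$. If $g\in C^3$ and $\bar z$ is regular, then*

$$\sum_i\lambda_i\nabla f_i(\bar z)+\nabla\ell_{u,W}(\bar z)=0$$

*for some $\lambda\in\Delta_{m-1}$ and some multiplier $(u,W)$. The second term is a regular normal to $\mathcal S$, so $\bar z$ is exactly Pareto stationary on $\mathcal S$.*

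*(iii) Let $g\in C^\infty$. For almost every vector $a$ and symmetric matrix $B$, the set $\mathcal S$ defined by $g-\langle a,y\rangle-\frac12\langle y,By\rangle$ contains only regular points.*

A positive margin gives an exact local minimizer after finitely many steps.

**Corollary 7.** *In Theorems 4 and 5, suppose $\nu>0$, $\delta_2\le\nu/4$ and $\delta_1<\nu^2/(16\rho)$. Then $g(\widehat x,\cdot)$ has a strict local minimizer within distance $2\delta_1/\nu$ of $\widehat y$.*

## 6. Conclusion

The Moreau gap approach can exclude strict saddle points at the lower level while remaining first-order and nearly dimension-free. The reason is that a search over Gaussian deviations, regularized by matrix entropy, is convex even at a saddle point. The guarantee for the follower is local, and SOGA has inner loops. We do not claim that the exponents of $\delta_2$ and $\epsilon$ are optimal.

## Appendix A. The Moreau Gap and Its Limitation

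**Proof of (1).** The proximal objective is $3L$-strongly convex and $5L$-smooth, and its gradient at $y$ is $\nabla_yg(z)$. This gives the two inequalities. The gradient formula follows from Danskin's theorem and the optimality condition $\theta=y-\gamma\nabla_yg(x,\theta)$. Since $\gamma L=1/4$, that condition also shows that $z\mapsto(x,\theta(z))$ is $4/3$-Lipschitz. Hence $\nabla q$ is $7L/3$-Lipschitz. ∎

**Proof of Proposition 1.** Here $H=1-2\cos y\in[-1,3]$. The gradient formula in (1) holds for every $\gamma<1/2$. It gives $\partial_xq=\theta-y$ and $|\partial_yq|\le3|y-\theta|$. We claim that every normal $n$ satisfies $|n_y|\le3|n_x|$.

- If $q(z)<\varepsilon_c$, then $n=0$.
- If $q(z)=\varepsilon_c>0$, then $\theta\ne y$. Thus $\nabla q\neq0$, and $n$ is a multiple of $\nabla q$.
- If $\varepsilon_c=0$, the feasible set is the curve $x=y-2\sin y$, and $n$ is a multiple of $(-1,H)$.

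The objectives do not depend on $x$, so stationarity gives $|n_x|\le\varepsilon_s$. Therefore $|\sum_i\lambda_i\partial_yf_i|\le4\varepsilon_s\le1/5$. For $|y|\ge1/2$, both derivatives $\partial_yf_i$ have the sign of $y$ and magnitude at least $1/\sqrt{17}>1/5$. Hence $|y|<1/2$, and $H<1-2\cos(1/2)<-3/4$. ∎

## Appendix B. Theoretical Proof Details for the Envelope

Throughout, $C$ denotes an absolute constant that does not depend on $C_0$.

### B.1 Auxiliary Lemmas

For $Z\succeq0$, put $M(z,Z)=\mathbb EH(z+rZ^{1/2}\omega)$. The Gaussian interpolation formula (Vershynin, 2018, Section 7.2) states that, along $Z_t=(1-t)Z_0+tZ_1$,

$$\frac{d}{dt}\Gamma(z,Z_t)=\langle Z_1-Z_0,\,M(z,Z_t)\rangle.\tag{5}$$

For $Z\in\mathcal D$ and $\xi=Z^{1/2}\omega$, we have $\mathbb E\|\xi\|^2=1$ and $\mathbb E\|\xi\|^4=1+2\operatorname{tr}Z^2\le3$.

**Lemma 8.** *Let $A,A'$ be symmetric and let $a=\|A-A'\|/(2\tau)$. Then*

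$$\|\mathcal R(A)-\mathcal R(A')\|_F\le a,\qquad e^{-a}\le\frac{\|\mathcal U(A)\|_F}{\|\mathcal U(A')\|_F}\le e^a,\qquad\frac{\|\mathcal U(A)-\mathcal U(A')\|_F}{\|\mathcal U(A')\|_F}\le e^a-1.$$

*Proof.* The derivative of $e^X$ in direction $Y$ is $\int_0^1e^{tX}Ye^{(1-t)X}dt$. For symmetric $X$, Hölder's inequality for Schatten norms gives

$$\|e^{tX}Ye^{(1-t)X}\|_F\le\|e^{tX}\|_{S_{2/t}}\,\|Y\|\,\|e^{(1-t)X}\|_{S_{2/(1-t)}}=\|Y\|\,\|e^X\|_F.$$

Along the segment from $A'$ to $A$, we therefore have $\|\dot{\mathcal U}\|_F\le a\|\mathcal U\|_F$. Grönwall's inequality gives the last two claims. The derivative of $U\mapsto U/\|U\|_F$ has norm at most $1/\|U\|_F$, which gives the first. ∎

**Lemma 9.** *For $R,R'\succeq0$,*

$$\|M(z,R^2)-M(z',R'^2)\|\le\rho\|z-z'\|+\rho r\|R-R'\|_F.\tag{6}$$

*Moreover, $\|D(z,\xi)\|\le\rho\|\xi\|^2$, and*

$$\|D(z,\xi)-D(z',\xi')\|\le\frac{2\rho\|\xi\|}r\|z-z'\|+\rho(\|\xi\|+\|\xi'\|)\|\xi-\xi'\|.\tag{7}$$

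*Proof.* For (6), use the same $\omega$ in both expectations and note that $\mathbb E\|(R-R')\omega\|\le\|R-R'\|_F$. By the Lipschitz Hessian, the Jacobians of $D$ in $z$ and in $\xi$ have norms at most $2\rho\|\xi\|/r$ and $2\rho\|\xi\|$. Integrating along segments gives (7). The bound on $\|D\|$ follows from $D(z,0)=0$. ∎

Call a statistic $\Psi$ *$K$-admissible* if $\Psi(0)=0$ and, for all $t$ and $s$,

$$\|\Psi(\Xi)-\Psi(\widetilde\Xi)\|\le K\big(1+\|\Xi\|_F+\|\widetilde\Xi\|_F\big)^2\|\Xi-\widetilde\Xi\|_F.$$

The statistics $\Psi_1,\dots,\Psi_4$ are admissible with $K=\rho r,\ 1,\ \rho,\ 3\rho r$, respectively. For $\Psi_3$ this is (7). For $\Psi_4$, the matrix in brackets has norm at most $\rho r\|\xi'\|$ and is $2\rho r$-Lipschitz in $\xi'$.

Write $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$ and $|X|_p=(\mathbb E\|X\|_{S_p}^p)^{1/p}$. For $p\ge2$ and random matrices with $\mathbb E[Y\mid X]=0$, one has $|X+Y|_p^2\le|X|_p^2+(p-1)|Y|_p^2$ (Ricard and Xu, 2016; Huang et al., 2022). If $X$ has at most $d$ columns and $p\ge\log d$, then $\|X\|\le\|X\|_{S_p}\le e\|X\|$. Thus independent centered scalars, vectors or $d\times d$ matrices satisfy

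$$\Big\|\sum_iX_i\Big\|_{L^p}\le e\sqrt p\,\Big(\sum_i\|X_i\|_{L^p}^2\Big)^{1/2}.\tag{8}$$

Fix the numerical accuracy $\chi=2^{-J}(pd)^{-3}$.

**Lemma 10.** *Let $\Psi$ be $K$-admissible and let $l\le J$. Suppose $\|B_*\|_F=1$ and $\|B_j-B_*\|_F\le2^{-j}$ for $0\le j\le l$. Then*

$$\|\mathbb E\Psi(B_l\Omega)-\mathbb E\Psi(B_*\Omega)\|\le CK2^{-l}.$$

*Let $n$ be the number of draws. Except with probability $(n+1)e^{-p}$,*

$$\|\mathrm{ML}_l[\Psi;B]-\mathbb E\Psi(B_l\Omega)\|\le K2^{-l}/16.$$

*This remains true if each product $B_j\Omega$ is computed with Frobenius error at most $2\chi\|\Omega\|_F$, and each value $\Psi(\Xi)$ with error at most $K\chi\|\Xi\|_F^2$.*

*Proof.* Diagonalizing $B^\top B$ and applying Minkowski's inequality gives $(\mathbb E\|B\Omega\|_F^k)^{1/k}\le\sqrt{2k}\,\|B\|_F$ for $k\ge2$. The first claim follows from admissibility and Hölder's inequality.

We have $\|B_j\|_F\le2$ and $\|B_j-B_{j-1}\|_F\le3\cdot2^{-j}$. By the same argument, each bracket at level $j$ has $L^p$ norm at most $CKp^{3/2}2^{-j}$. The means of the brackets telescope to $\mathbb E\Psi(B_l\Omega)$. For large $C_0$ we have $J+1\le p$, so (8) bounds the $L^p$ norm of the error by

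$$CKp^2\Big(\sum_{j=0}^l\frac{4^{-j}}{\Lambda4^{l-j}}\Big)^{1/2}\le CK2^{-l}p^{-1/2}.$$

By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-p}$.

Likewise, each draw satisfies $\|\Omega\|_F\le e\sqrt{2pd}$ except with probability $e^{-p}$. When all draws do, the numerical errors change the mean by at most $CK(l+1)(pd)^{3/2}\chi\le CK2^{-l}p^{-1/2}$. Since $p\ge C_0\log2$, a large $C_0$ gives the factor $1/16$. ∎

**Lemma 11.** *Let $A$ be a weighted sum of $n$ matrices $H(z_i;s_i)$. Suppose the absolute weights sum to at most $2p$ and $\|A\|\le2L$. Then $\mathcal U(A)v$ can be computed with error at most $\chi\|\mathcal U(A)\|\|v\|$ using $O(n\,n_0\log(n_0/\chi))$ gradient calls.*

*Proof.* Write $\mathcal U(A)=(e^X)^{n_0}$ with $X=-A/(2\tau n_0)$, so that $\|X\|\le1$. A forward gradient difference of length $h=\chi r/p^2$ along $v$ computes $H(z_i;s_i)v$ with error at most $\rho h\|v\|/2$. Thus $Xv$ is computed with error at most $\chi_1\|v\|$, where $\chi_1=\chi/(8pn_0)$.

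Evaluate the Taylor series of $e^Xv$ term by term. The $j$-th term has error at most $((1+\chi_1)^j-1)\|v\|/j!$, and these errors sum to at most $6\chi_1\|v\|$. Since $\|e^X\|\ge1/e$, truncation at degree $O(\log(n_0/\chi))$ gives total error at most $\frac{\chi}{2n_0}\|e^X\|\|v\|$.

By induction, the error after $n_0$ factors is at most

$$\Big(\big(1+\tfrac\chi{2n_0}\big)^{n_0}-1\Big)\|e^X\|^{n_0}\|v\|\le\chi\|\mathcal U(A)\|\|v\|.$$

Here $\|e^X\|^{n_0}=\|\mathcal U(A)\|$ because $X$ is symmetric. ∎

The same differences evaluate $\Psi_4$ with error at most $\rho h\|\xi\|^2$, which Lemma 10 permits. The length $h$ is inverse polynomial in the parameters.

### B.2 Proof of Theorem 2

**(i)** Take positive definite $Z=R^2$ and $Z'=R'^2$ in $\mathcal D$, with $R,R'\succ0$. Let $(a_i,u_i)$ and $(b_j,u_j')$ be orthonormal eigenpairs of $Z$ and $Z'$. Applying Cauchy–Schwarz to $\int_b^at^{-1/2}dt$ gives $(a-b)(\log a-\log b)\ge4(\sqrt a-\sqrt b)^2$. Hence

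$$\langle Z-Z',\log Z-\log Z'\rangle=\sum_{i,j}\langle u_i,u_j'\rangle^2(a_i-b_j)(\log a_i-\log b_j)\ge4\|R-R'\|_F^2.$$

The identity $Z-Z'=R(R-R')+(R-R')R'$ gives $\|Z-Z'\|_{S_1}\le2\|R-R'\|_F$. With (6), this yields

$$|\langle Z-Z',M(z,Z)-M(z,Z')\rangle|\le2\rho r\|R-R'\|_F^2.$$

By (5), the objective in (2) has gradient $M(z,Z)+\tau(\log Z+I)$. Since $4\tau>2\rho r$, this gradient is strictly monotone. The objective is therefore strictly convex on the relative interior of $\mathcal D$, and convex on $\mathcal D$ by continuity.

By (6) and Lemma 8, the map $A\mapsto M(z,\mathcal R(A)^2)$ is a contraction in operator norm, with factor $\rho r/(2\tau)=1/8$. So (3) has a unique solution $A_*$. Put

$$R_*=\mathcal R(A_*),\qquad N_*=\|\mathcal U(A_*)\|_F^2,\qquad Z_*=R_*^2=e^{-A_*/\tau}/N_*.$$

The gradient at $Z_*$ is a multiple of $I$, so $Z_*$ is a minimizer over $\mathcal D$. A second minimizer would give a segment of minimizers in the relative interior, which is impossible.

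**(ii)** For $Z\in\mathcal D$ and $\xi=Z^{1/2}\omega$, Taylor's formula gives

$$|\Gamma(z,Z)-\langle Z,H(z)\rangle|\le\frac{\rho r}3\,\mathbb E\|\xi\|^3\le\rho r.\tag{9}$$

The entropy term in (2) lies in $[0,\tau\log d]$, and $\min_{Z\in\mathcal D}\langle Z,H\rangle=\lambda_{\min}(H)$. Thus $0\le\kappa-\lambda_{\min}(H)\le2\rho r+\tau\log d\le\delta$.

**(iii)** The set $\mathcal D$ is compact and the minimizer is unique. Danskin's theorem and the symmetry of $\omega$ give

$$\nabla\kappa(z)=\mathbb E\,D(z,R_*\omega).\tag{10}$$

Lemma 9 gives $\|\nabla\kappa\|\le\rho$. By (6) and the contraction, $A_*$ is $8\rho/7$-Lipschitz in $z$. By Lemma 8, $R_*$ is then $4\rho/(7\tau)$-Lipschitz in Frobenius norm. Taking expectations in (7) and using Cauchy–Schwarz bounds the Lipschitz constant of $\nabla\kappa$ by

$$\frac{2\rho}r+2\rho\cdot\frac{4\rho}{7\tau}\le\frac{10\rho^2}\tau.$$

**(iv)** We apply Lemma 10 to each multilevel mean, conditionally on the earlier draws. In the stochastic setting, (8) and Markov's inequality also give $\|\widehat H_l-H(z)\|\le\tau2^{-l}/8$, except with probability $e^{-p}$. All the exceptional probabilities sum to at most $C\Lambda4^Je^{-p}$, which is at most $\zeta$ for large $C_0$.

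Outside these events, we prove by induction that

$$\|A_l-A_*\|\le\tfrac34\tau2^{-l},\qquad\Big|\frac{N_l}{\|U_l\|_F^2}-1\Big|\le\tfrac142^{-l},\qquad\|R_l-R_*\|_F\le2^{-l}.\tag{11}$$

Here $A_l$ is the exact weighted sum of Hessians at the points actually computed. Its absolute weights sum to at most $2l+1\le2p$. The first bound in (11) gives $\|A_l\|\le2L$. Once that bound is known, Lemma 11 supplies the accuracy that Lemma 10 requires at level $l$.

*First bound.* For $l=0$, (6) gives $\|A_0-A_*\|\le\tau/8+\rho r=3\tau/8$. For $l\ge1$, we have $H(z)+\mathbb E\Psi_1(R_{l-1}\Omega)=M(z,R_{l-1}^2)$. Lemma 10 and (6) then give

$$\|A_l-A_*\|\le\frac{\tau2^{-l}}8+\frac{\rho r\,2^{1-l}}{16}+\rho r\,2^{1-l}\le\frac34\tau2^{-l}.$$

*Second bound.* Put $B_j=U_j/\sqrt{N_*}$. For $j\le l$, Lemma 8 gives

$$\|B_j-R_*\|_F\le e^{(3/8)2^{-j}}-1\le2^{-j},\qquad\|U_j\|_F^2\ge N_*/4.$$

Since $\Psi_2$ is homogeneous, Lemma 10 yields $|N_l-\|U_l\|_F^2|\le N_*2^{-l}/16$. Dividing by $\|U_l\|_F^2$ proves the bound.

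*Third bound.* The second bound implies $\|R_l-\mathcal R(A_l)\|_F\le2^{-l}/4$. Lemma 8 gives $\|\mathcal R(A_l)-R_*\|_F\le\frac382^{-l}$. This completes the induction.

By (10), $\nabla\kappa(z)=\mathbb E\Psi_3(R_*\Omega)$. For the value, (5) gives $\Gamma(z,Z_*)=\int_0^1\langle Z_*,M(z,tZ_*)\rangle\,dt$. Also, $\tau\log Z_*=-A_*-\tau(\log N_*)I$. The columns of $\Omega$ are independent, so

$$\begin{aligned}\kappa(z)&=\rho r+\Gamma(z,Z_*)-\langle Z_*,A_*\rangle-\tau\log(N_*/d)\\&=\rho r+\mathbb E\Psi_4(R_*\Omega)-\tau\log(N_*/d).\end{aligned}$$

Lemma 8 and (11) give $|\log(N_J/N_*)|\le2\cdot2^{-J}$. By Lemma 10, the gradient and value errors are at most $C\rho2^{-J}$ and $C\tau2^{-J}$. Since $2^{-J}\le\eta/C_0$, both meet the stated accuracy.

Finally, with an exact oracle, $A_j$ has $O(\Lambda4^j)$ terms. One product with $U_j$ therefore costs $\widetilde O(n_04^j)$ calls. A mean $\mathrm{ML}_l$ needs $O(\Lambda4^{l-j})$ such products for each $j\le l$. The total is $\widetilde O(n_04^J)=\widetilde O(n_0\eta^{-2})$. In the stochastic setting, $A_j$ has $O(n_0^2)$ times as many terms. ∎

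## Appendix C. Theoretical Proof Details for SOGA

### C.1 Computing the First-Order Part

Suppose $Q(z)\le1$. Then $\|y-\theta(z)\|\le\delta_1/(3L)$. Starting from $y$, iterate the $1/4$-contraction $\theta\mapsto y-\gamma\nabla_yg(x,\theta)$, with gradient errors at most $\epsilon_g=\epsilon_0\delta_1^2/(60cL)$. After $j$ steps, the distance to $\theta(z)$ is at most $(4^{-j}\delta_1+\epsilon_g)/(3L)$.

By (1), logarithmically many steps give $\nabla q(z)$ within $3\epsilon_g$. This contributes at most $\epsilon_0/2$ to the error in $\nabla P_1$. With an exact oracle, Step 2 of SOGA thus costs $\widetilde O(1)$ calls.

With a stochastic oracle, (8) shows that fresh batches of size $\widetilde O(1+\sigma^2/\epsilon_g^2)$ suffice for $g$. Estimating the values and gradients of the $f_i$ within $\epsilon_0/(C(1+\mu G))$ gives $\nabla F$ within $\epsilon_0/2$. Step 2 then costs $\widetilde O(\delta_1^{-4}\epsilon^{-2})$ calls.

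### C.2 Proof of Theorems 4 and 5

The gradient of $P_1$ is $L_1$-Lipschitz. Suppose $Q(z)\le1$, so that $(\nu-\kappa(z))_+\le\delta$. For every $z'$, Theorem 2(iii) gives

$$\|\nabla P_2(z')-\nabla P_2(z)\|\le\frac{2c}{\delta^2}\Big(\rho^2+\frac{10\delta\rho^2}\tau\Big)\|z'-z\|\le L_2\|z'-z\|.\tag{12}$$

At such a point, a successful call to Algorithm 1 gives

$$\|v^{(2)}-\nabla P_2(z)\|\le\frac{2c}{\delta^2}(2\rho\eta\tau+\delta\eta\rho)\le\epsilon_0.$$

Assume that the estimates made so far have succeeded. We show by induction that $P(z_k)\le P(z_0)$. By (4), this inequality implies

$$Q(z_k)\le\Delta_F/c+Q(z_0)\le1.$$

The same holds at $z_{\rm ref}$. The two estimation errors and (12) then give $\|v_k-\nabla P(z_k)\|\le3\epsilon_0$. Put $\alpha=1/(L_1+L_2)$. If $\|v_k\|>12\epsilon_0$, then

$$P(z_{k+1})\le P(z_k)-\frac\alpha2\|v_k\|^2+3\alpha\epsilon_0\|v_k\|\le P(z_k)-\frac\alpha4\|v_k\|^2.$$

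This closes the induction.

The total decrease of $P$ is at most $P(z_0)-\inf F\le c$. Each step decreases $P$ by at least $36\alpha\epsilon_0^2$, so SOGA stops within $T$ iterations. It makes at most $2T$ estimates, and all succeed with probability at least $1-\zeta$.

Each step also decreases $P$ by at least $3\epsilon_0\|z_{k+1}-z_k\|$. The path therefore has length at most $c/(3\epsilon_0)$, and Algorithm 1 runs at most $1+cL_2/(3\epsilon_0^2)$ times.

At termination, $\|\nabla P(\widehat z)\|\le15\epsilon_0=\underline w\epsilon$. Dividing by $\sum_iw_i\pi_i\ge\underline w$ gives Definition 3.

It remains to count the calls. Put $T_2=1+(\Delta_F\rho/(\delta_2\epsilon_0))^2$. Algorithm 1 runs $\widetilde O(T_2)$ times, and $\eta^{-2}=O(T_2)$. With an exact oracle, the total is $\widetilde O(T+(L/\delta_2)T_2^2)$, which proves Theorem 4. With a stochastic oracle, it is

$$\widetilde O\big((\delta_1^{-2}+\delta_2^{-2})\,\delta_1^{-4}\epsilon^{-4}+\delta_2^{-3}T_2^2\big)=\widetilde O\big((\delta_1^{-6}+\delta_2^{-7})\epsilon^{-4}\big).$$

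This proves Theorem 5. ∎

## Appendix D. Details of Exact Stationarity

### D.1 Proof of Theorem 6

Let $Q_k$ and $\kappa_k$ correspond to tolerances tending to zero. By (4), every accumulation point of a sequence with $Q_k(z_k)\le1$ lies in $\mathcal S$.

**(i)** Let $\bar z$ be a local weak Pareto optimum, and put $\phi=\max_i(f_i-f_i(\bar z))$. Choose a closed ball $\mathcal B$ around $\bar z$ with $\phi\ge0$ on $\mathcal B\cap\mathcal S$. Fix $\beta>\max_{\mathcal B}|\phi|$, and let $z_k$ minimize $\phi(z)+\|z-\bar z\|^2+\beta Q_k(z)$ over $\mathcal B$.

The value at $\bar z$ is zero. Hence $Q_k(z_k)\le1$ and $\phi(z_k)+\|z_k-\bar z\|^2\le0$. Every accumulation point thus lies in $\mathcal S$ and must equal $\bar z$. For large $k$, the point $z_k$ is interior to $\mathcal B$, and Fermat's rule gives Definition 3 with residual $2\|z_k-\bar z\|\to0$.

**(ii)** Let $z_k\to\bar z$ be stationary with coefficients $\lambda_k,\beta_k$. Write

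$$\beta_k\nabla Q_k(z_k)=a_k\nabla q(z_k)-b_k\nabla\kappa_k(z_k),\qquad a_k,b_k\ge0,$$

where $b_k=0$ unless $\kappa_k(z_k)<\nu$. Let $Z_k$ solve (2) at $z_k$. Put $u_k=a_k(y_k-\theta(z_k))$ and $W_k=b_kZ_k$. By (9), $\langle Z_k,H(z_k)\rangle\le\kappa_k(z_k)$, so

$$\langle W_k,H(z_k)-\nu I\rangle\le0.\tag{13}$$

Since $\theta(z_k)\to\bar y$, formula (1) gives $a_k\nabla q(z_k)=\nabla^2_{zy}g(\bar z)u_k+o(\|u_k\|)$. For the second term, use

$$D(z,\xi)=\int_{-1}^1(1-|t|)\,\nabla^3g(z+tr\xi)[\xi,\xi,\cdot]\,dt.$$

The third derivative is bounded and continuous, the radii $r$ tend to zero, and $\mathbb E\|\xi\|^4\le3$. So (10) gives $\nabla\kappa_k(z_k)=\nabla_z\langle Z_k,H(\bar z)\rangle+o(1)$. Altogether,

$$\sum_i\lambda_{k,i}\nabla f_i(z_k)+\nabla\ell_{u_k,W_k}(\bar z)=o\big(1+\|u_k\|+\operatorname{tr}W_k\big).$$

By (13) and $H(\bar z)\succeq\nu I$, every limit of positive multiples of $(u_k,W_k)$ is a multiplier at $\bar z$. If these pairs were unbounded, normalizing a subsequence would give a nonzero multiplier with $\nabla\ell_{u,W}(\bar z)=0$. This contradicts regularity. So they are bounded, and a convergent subsequence gives the stated equation.

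Finally, $\ell_{u,W}\le0$ on $\mathcal S$ and $\ell_{u,W}(\bar z)=0$. Its gradient at $\bar z$ is therefore a regular normal to $\mathcal S$.

**(iii)** The map

$$\Theta(z,a,B)=\big(\nabla_yg(z)-a-By,\ H(z)-B-\nu I\big)$$

is a submersion. By the parametric transversality theorem, for almost every $(a,B)$ the map $\Theta(\cdot,a,B)$ is transversal to each manifold $\{0\}\times\{X\succeq0:\operatorname{rank}X=j\}$, $0\le j\le d$.

At $(0,X)$, the tangent vectors of this manifold have the form $(0,YX+XY^\top)$. A multiplier satisfies $WX=0$, so $(u,-W)$ is orthogonal to them. If also $\nabla\ell_{u,W}=0$, then $(u,-W)$ is orthogonal to the range of the derivative of $\Theta$ in $z$. Transversality forces $(u,W)=0$. ∎

### D.2 Proof of Corollary 7

On the ball of radius $R=\nu/(4\rho)$ around $\widehat y$, the Hessian of $g(\widehat x,\cdot)$ is at least $(\nu/2)I$. On its boundary,

$$g(\widehat x,y)-g(\widehat z)\ge-\delta_1R+\nu R^2/4>0.$$

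The minimizer over the ball is therefore interior and strict. Strong convexity bounds its distance to $\widehat y$ by $2\delta_1/\nu$. ∎
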